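# A Quasi-Polynomial Law for the Worst-Case Number of Robots Holding a Diffusing Crowd using Gaussian Navigation Velocity Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many sign-carrying robots are needed to keep a crowd density within $\varepsilon$ of a target at all large times. We use the mean-field model of Zheng et al. with Gaussian navigation velocity fields, constant positive diffusion, and no interaction or avoidance terms. For positive targets on a square that are $C^s$ after reflection in the walls, we prove that the worst-case number is $\exp(\Theta(s^{-1}\log^2(1/\varepsilon)))$ as $\varepsilon\to0$. The lower bound holds for one fixed target and every controller, with no limit on robot speeds. The upper bound is attained by stationary robots that turn their signs periodically, at bounded rates and without feedback. For the target in the lower bound, a navigation field that converges in time or has polynomially bounded magnitude requires exponentially many robots in a power of $1/\varepsilon$.

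## I. INTRODUCTION

Robots that carry signs can direct a crowd to a safe area and keep it there. Before such a team is deployed, one must decide how large it should be. This paper considers how its size depends on the required accuracy.

Zheng et al. [1] model the crowd by a Fokker–Planck equation to which each robot contributes a Gaussian velocity field. Their Theorem 4 asserts exponential convergence to the target for any number of robots, provided the inputs may be arbitrarily large. They leave the minimum number under input bounds open and suggest covering the workspace as a rough estimate. Their subsequent work on a second-order model [2] also relies on coverage. A coverage estimate does not depend on the accuracy.

Team size has also been studied in related models. Maffettone et al. [3] derive the leader mass needed to make a prescribed follower density a steady state. Lama and di Bernardo [4] find scaling laws for herding agents into a goal region. However, a steady-state condition does not limit what can be achieved approximately, because oscillating fields produce additional motion along their Lie brackets.

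This effect is central to geometric control. A few low modes can generate all higher ones [5], and flows in the generated Lie algebra can be tracked arbitrarily well [6], [7]. Those tracking theorems do not estimate the cost. Sharp costs are known for classes of finite-dimensional systems [8], where the bracket depth is fixed. For a crowd density, the required depth grows as the tolerance decreases. We know of no earlier matching bounds in this setting.

**Contribution statement:** We consider the model of [1] with constant positive diffusion and no interaction or avoidance terms.

1. On any workspace, we show that targets containing a small patch of fine ripples force a large team, whatever the controller. The proof combines a rigidity property of the ripples with repeated analytic continuation of the flow.
2. On a square, we design an open-loop controller that matches this bound up to a constant in the exponent. It builds on the mode generation idea of [5], the order-raising recursions of Suzuki [9] and Childs and Wiebe [10], and recursive substitution as in the Solovay–Kitaev algorithm [11].
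3. For positive targets on a square that are $C^s$ after reflection, we conclude that the worst-case number of robots is $\exp(\Theta(s^{-1}\log^2(1/\varepsilon)))$. Thus the convergence claim of [1] fails, and it cannot be replaced by an error bound that decays polynomially in the number of robots for all such targets.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^2$ or $\mathbb C^2$ and for the induced operator norms. Given a center $\bar x\in\mathbb R^2$, let $B_r$ be the closed ball of radius $r$ in $\mathbb C^2$, and let $D_r=B_r\cap\mathbb R^2$. Let
$$S_r=\{z\in\mathbb C^2:|\mathrm{Im}\,z_1|\le r,\ |\mathrm{Im}\,z_2|\le r\}.$$
The flow of a field $X$ is $e^{tX}$, and $[X,Y]=DY\,X-DX\,Y$. The push-forward of a density is $\Phi_\#f=(f\circ\Phi^{-1})\det D\Phi^{-1}$.

Logarithms are natural unless a base is shown. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the fixed data of a theorem but not on $\varepsilon,k,a,n$.

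### B. Analytic estimates

We use three classical facts.

- *Two-constants theorem* [12]. A subharmonic function that is at most $\alpha$ on one part of the boundary and at most $\beta$ on the rest is at most $(1-\omega)\alpha+\omega\beta$ inside, where $\omega$ is the harmonic measure of the rest.
- *Bernstein's inequality* [13]. A trigonometric polynomial of degree at most $k$ in each variable that is bounded by $M$ on $\mathbb R^2$ is bounded by $e^2M$ on $S_{1/k}$.
- *Jackson's theorem* [13]. A $C^s$ function that is even and $2\pi$-periodic in each variable is uniformly within $O(k^{-s})$ of a cosine polynomial of degree at most $k$ in each variable.

**Lemma 1.** Let $F$ be holomorphic near $B_r$, with $\|F\|\le M$ on $B_r$ and $\|F\|\le\mu\le M$ on $D_r$. For $0<\lambda\le1/4$, we have $\|F\|\le\mu^{1-2\lambda}M^{2\lambda}$ on $B_{\lambda r}$.

*Proof.* Let $x+iy\in B_{\lambda r}$ with $y\ne0$. Apply the two-constants theorem to $\log\|F(x+\zeta y/\|y\|)\|$ on the upper half of the disc $|\zeta|\le3r/4$. At $\zeta=i\|y\|$, the arc has harmonic measure $\frac4\pi\arctan\frac{4\|y\|}{3r}\le2\lambda$. ∎

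For $r\le1$ and an integer $m\ge4$, define the window
$$\chi(y)=\big(1-4\|y-\bar x\|^2/r^2\big)_+^m. \tag{1}$$

**Lemma 2.** Let $G$ and $\varphi$ be holomorphic near $B_{r/2}$. Assume that $\varphi$ is real on $D_{r/2}$ and $\|D\varphi\|\le1/2$ on $B_{r/2}$. If $\xi\in\mathbb R^2$, $\|\xi\|\ge1$, and $kr\ge8m$, then
$$\Big|\int\chi(y)G(y)e^{ik(\xi\cdot y+\varphi(y))}dy\Big|\le2e^{-m}\sup_{B_{r/2}}|G|.$$

*Proof.* Parametrize each chord of $D_{r/2}$ in the direction of $\xi$ by arc length $\zeta\in[-b,b]$, where $b\le r/2$. On it, $\chi=(4(b^2-\zeta^2)/r^2)^m$. Deform the chord to the upper semicircle $|\zeta|=b$, which lies in $B_{r/2}$.

On this semicircle, $|b^2-\zeta^2|=2b\,\mathrm{Im}\,\zeta$ and $\mathrm{Im}(\xi\cdot y+\varphi)\ge\frac12\mathrm{Im}\,\zeta$. The integrand is therefore bounded by $\sup|G|$ times
$$\max_{t\ge0}\,(4t/r)^me^{-kt/2}=\big(8m/(ekr)\big)^m\le e^{-m}.$$
Integrating over the semicircles and the chords gives a factor at most $\pi r^2/2\le2$. ∎

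## III. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Robot $i$ has position $R_i(t)\in\Omega$ and sign direction $\theta_i(t)$. The navigation velocity field is
$$v_r(x,t)=\sum_{i=1}^n\bar K(x-R_i(t))\begin{bmatrix}\cos\theta_i(t)\\ \sin\theta_i(t)\end{bmatrix},\qquad \bar K(\xi)=c_0e^{-(\xi_1^2+\xi_2^2)/\eta}, \tag{2}$$
where $c_0,\eta>0$. It is an entire function of $x\in\mathbb C^2$. For a constant $\sigma>0$, the crowd density is the weak solution of
$$\begin{aligned}\partial_t\rho&=-\nabla\cdot(v_r\rho)+\sigma\Delta\rho&&\text{in }\Omega,\\ (v_r\rho-\sigma\nabla\rho)\cdot\boldsymbol n&=0&&\text{on }\partial\Omega,\end{aligned} \tag{3}$$
starting from a probability density in $L^2(\Omega)$. This is the model of [1] with $W=0$ and $v_a=0$.

We require only that the robot trajectories be continuous. Our lower bounds therefore apply to every feedback law that produces such trajectories.

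**Problem 1 (Number of robots).** Given a target probability density $\rho_*$, find the least number $n(\rho_*,\varepsilon)\ge1$ of robots for which some trajectories and some initial density give
$$\limsup_{t\to\infty}\|\rho(\cdot,t)-\rho_*\|_{L^2(\Omega)}\le\varepsilon. \tag{4}$$

## IV. LOWER BOUND

In this section, we show that a small patch of ripples in two directions is expensive to maintain.

**Theorem 1.** Let $g$ be positive on $\overline\Omega$ and holomorphic in a complex neighborhood of it. There is $\varepsilon_0>0$, depending only on $g,\Omega,\sigma,c_0,\eta$, with the following property. Let $\varepsilon\le\varepsilon_0$ and
$$\log^9(1/\varepsilon)\le k\le\varepsilon^{-1/20},\qquad \varepsilon^{1/20}\le a\le1/4. \tag{5}$$
Assume that, on a closed disc of radius $k^{-1/8}$ contained in $\Omega$,
$$\rho_*=g\,(1+a\cos kx_1+a\cos kx_2). \tag{6}$$
If $n$ robots keep $\|\rho-\rho_*\|_{L^2}\le2\varepsilon$ throughout a time interval of length one, then
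$$n\ge\varepsilon^{-(\log k)/400}. \tag{7}$$
Moreover, either $\log n>k^{1/8}$, or there are $x\in\Omega$ and $t_1,t_2$ in that interval with
$$\|v_r(x,t_1)-v_r(x,t_2)\|\ge\varepsilon^{-(\log k)/400}. \tag{8}$$

The idea is as follows. Over a short time, the flow of $v_r$ is holomorphic on a complex ball. Since it nearly preserves the ripples, it must be very close to the identity. Many such flows can then be composed on a smaller ball, which extends the same conclusion to a much longer time. This can be repeated about $\log k$ times. Meanwhile diffusion erases the ripples, so the initial time must have been extremely short and the field extremely large.

Throughout the proof, $\varepsilon$ is small, so $k$ is large. If $\log n>k^{1/8}$, then (7) follows from (5). We therefore assume $\log n\le k^{1/8}$. Fix a closed subinterval $I$ of length $\tau=\varepsilon/a$.

### A. Step I: choosing a center

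Let $d=k^{-1/3}$. Let $V_j$ be one plus the maximum of $\|v_r(x,t)\|$ over $t\in I$ and real $x$ within distance $jd$ of the center of the disc in (6). Since $1\le V_j\le1+c_0n$, some $j\le\log_2(1+c_0n)$ satisfies $V_{j+1}\le2V_j$. Choose $(\bar x,t_1)$ attaining the maximum for this $j$, and put
$$V=1+\|v_r(\bar x,t_1)\|.$$

All balls are now centered at $\bar x$. Since $(j+1)d\le Ck^{-5/24}<k^{-1/8}$, formula (6) holds on $D_d$. For $t\in I$, we have $\|v_r\|\le2V$ on $D_d$ and, by (2), $\|v_r\|\le Cn$ on $B_d$. Set $r_0=k^{-1/2}$. Lemma 1 with $\lambda=2k^{-1/6}$ gives
$$\|v_r\|\le2V(Cn)^{4k^{-1/6}}\le3V\quad\text{on }B_{2r_0}\times I. \tag{9}$$

For $t'\le t$, let $Y_{t',t}(z)$ be the position at time $t'$ of the trajectory of $v_r$ that is at $z$ at time $t$. Call a pair $(r,\ell)$ *tame* if, whenever $t',t\in I$ and $0\le t-t'\le\ell$, the map $Y_{t',t}$ is defined on $B_r$ and satisfies
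$$\|Y_{t',t}-\mathrm{id}\|\le r/100\quad\text{on }B_r.$$
By (9), the pair $(r_0,\ell_0)$ is tame for $\ell_0=r_0/(300V)$.

### B. Step II: rigidity of the ripples

**Lemma 3.** Let $(r,\ell)$ be tame, with $k^{-3/4}\le r\le k^{-1/2}$. Then $\ell<\tau$. Moreover, for $t',t\in I$ with $0\le t-t'\le\ell$,
$$\|Y_{t',t}-\mathrm{id}\|\le\varepsilon^{1/10}\quad\text{on }B_{r/40}.$$

*Proof.* Fix $t$ and write $Y=Y_{t',t}$. Cauchy's estimates give $\|DY-\mathrm{Id}\|\le1/25$ and $\|D^2Y\|\le C/r$ on $B_{3r/4}$. Hence $G=g(Y)\det DY$ satisfies $|G|\le C$ on $B_{r/2}$ and $G\ge c$ on $D_{r/2}$.

Take $m=\lceil\log(1/\varepsilon)\rceil$ in (1). By (5), $kr\ge8m$. For $l\in\{1,2\}$, define
$$\psi(y)=\chi(y)(\cos ky_l-a/2),\qquad \Psi(\cdot,t')=\psi\circ Y_{t',t}^{-1}.$$
Here the inverse is that of the real flow, which is a diffeomorphism of $\mathbb R^2$. The function $\Psi$ is supported in $D_r$, is constant along trajectories, and satisfies $|\Psi|\le2$ and $|\Delta\Psi|\le Ck^2$. Put
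$$Q(t')=\int\Psi(x,t')\rho_*(x)\,dx,\qquad H(t')=\int\chi\,\big(1-\cos k(y_l-Y_l)\big)G\,dy\ge0.$$

Changing variables gives
$$Q=\int\chi\,(\cos ky_l-a/2)(1+a\cos kY_1+a\cos kY_2)\,G\,dy.$$
Expand the two trigonometric factors. Apart from $\frac a2\cos k(y_l-Y_l)-\frac a2$, every term is a cosine whose phase is $k$ times one of
$$y_l,\qquad y_l+Y_l,\qquad y_l\pm Y_{3-l},\qquad Y_1,\qquad Y_2.$$
Lemma 2 applies to each of these. Thus
$$Q(t')=-\tfrac a2H(t')+O(\varepsilon). \tag{10}$$

Now test (3) against $\Psi$. The transport terms cancel. Using $H(t)=0$ and $\|\rho-\rho_*\|_{L^2}\le2\varepsilon$, we obtain
$$\tfrac a2H(t')=\sigma\int_{t'}^t\!\int\rho\,\Delta\Psi+O(\varepsilon). \tag{11}$$
Since $t-t'\le\tau$, equations (10) and (11) give $|Q|\le Ck^2\varepsilon/a$.

We next determine the sign of the inner integral. By (6),
$$\Delta\rho_*=-k^2\rho_*+k^2g+\Delta g+O(ka).$$
Let $\tilde G=(g+k^{-2}\Delta g)(Y)\det DY$, which satisfies the same bounds as $G$. Replacing $\rho$ by $\rho_*$ and integrating by parts yields
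$$\begin{aligned}\int\rho\,\Delta\Psi&=-k^2Q+k^2\int\chi\,(\cos ky_l-a/2)\,\tilde G+O\Big(ka\int\chi+k^2\varepsilon\Big)\\&\le-c\,ak^2\int\chi+Ck^4\varepsilon/a,\end{aligned}$$
where Lemma 2 bounds the cosine term. By (5),
$$k^2\int\chi=\frac{\pi k^2r^2}{4(m+1)}\ge k^{1/3},\qquad k^4\varepsilon/a\le\varepsilon^{3/4}\le a.$$
Substitution into (11) gives
$$aH(t')+c\,ak^{1/3}(t-t')\le C\varepsilon. \tag{12}$$
This is impossible when $t-t'=\tau=\varepsilon/a$. Hence $\ell<\tau$.

Inequality (12) also gives $H\le C\varepsilon^{0.95}$. Fix $y\in D_{r/10}$, and let $\delta$ be the distance from $k(y_l-Y_l(y))$ to $2\pi\mathbb Z$. The corresponding distance is at least $\delta/2$ throughout the disc of radius $\delta/k$ about $y$. That disc lies in $D_{r/8}$, where $\chi\ge(15/16)^m\ge\varepsilon^{0.07}$. Therefore
$$H\ge c\,\varepsilon^{0.07}\delta^4/k^2,$$
and so $\delta/k\le C\varepsilon^{0.22}\le\frac12\varepsilon^{1/5}$.

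In particular, $\delta<\pi$ for every admissible $t'$. The phase is continuous in $t'$ and vanishes at $t'=t$, so its nearest multiple of $2\pi$ is always zero. Using both values of $l$, we get $\|Y-\mathrm{id}\|\le\varepsilon^{1/5}$ on $D_{r/10}$. Lemma 1 on $B_{r/10}$, with $M=1$ and $\lambda=1/4$, completes the proof. ∎

### C. Step III: iteration

*Proof of Theorem 1.* Let $(r,\ell)$ satisfy the assumptions of Lemma 3, and put $N=\lceil\varepsilon^{-1/20}\rceil$. Since $r\ge\varepsilon^{3/80}$, we have $N\varepsilon^{1/10}\le r/5000$.

A backward flow over time at most $N\ell$ is a composition of $N$ flows covered by Lemma 3. Starting in $B_{r/50}$, the successive images remain in $B_{r/40}$ and move by at most $r/5000$ in total. Thus $(r/50,N\ell)$ is tame.

Starting from $(r_0,\ell_0)$, repeat this step $J=\lfloor\log k/(4\log50)\rfloor$ times. The radius remains at least $k^{-3/4}$, so Lemma 3 gives $N^J\ell_0<\tau$. Since $r_0/\tau\ge\varepsilon^{-0.925}$ and $80\log50<400$,
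$$V>\frac{r_0}{300\tau}\,\varepsilon^{-J/20}\ge\varepsilon^{-1/2}\,\varepsilon^{-(\log k)/400}. \tag{13}$$
Together with $V\le1+c_0n$, this proves (7).

Finally, choose $[t',t]\subset I$ of length $\ell_0$. By Lemma 3, the trajectory ending at $\bar x$ stays within $\varepsilon^{1/10}$ of $\bar x$. By (9), $\|Dv_r\|\le3V/r_0$ on $B_{r_0}$. The mean of $v_r(\bar x,\cdot)$ over $[t',t]$ therefore has norm at most
$$\varepsilon^{1/10}/\ell_0+3V\varepsilon^{1/10}/r_0\le V/4.$$
Since $\|v_r(\bar x,t_1)\|=V-1$, some $t_2$ satisfies $\|v_r(\bar x,t_1)-v_r(\bar x,t_2)\|\ge V/2$. Now (13) gives (8). ∎

## V. CONTROL DESIGN

In this section, $\Omega=(0,\pi)^2$. We design a controller whose cost has the same form as (7).

**Theorem 2.** There is an absolute constant $C_*$ with the following property. Fix $M\ge1$ and $\bar\omega>0$. Let $\bar\rho=e^U$ be a probability density, where $U$ is a cosine polynomial of degree at most $k$ in each variable, $k\ge2$, and $|U|\le M$. For $\varepsilon\le\varepsilon_0$, there are
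$$n\le(k/\varepsilon)^{C_*\log k}$$
robots with fixed positions and periodic sign directions satisfying $|\dot\theta_i|\le\bar\omega$, such that every solution of (3) obeys
$$\|\rho(\cdot,t)-\bar\rho\|_{L^2}\le Ce^{-\lambda t}\|\rho(\cdot,0)-\bar\rho\|_{L^2}+\varepsilon.$$
The positive constants $\varepsilon_0,C,\lambda$ depend only on $M,\bar\omega,\sigma,c_0,\eta$.

The field $\sigma\nabla U$ would stabilize $\bar\rho$. We reproduce its effect with twelve low-frequency fields and then generate those fields with robots.

### A. Step I: doubling the frequency

For $1\le p\le k$ and $0\le q\le k$, define the *basis fields*
$$A_{p,q}=(\sin px_1\cos qx_2,\ 0),\qquad A'_{p,q}=(0,\ \cos qx_1\sin px_2).$$
They are tangent to the walls. On $S_{1/k}$, they are bounded by $3$ and are $4k$-Lipschitz.

Let $\operatorname{lev}(p)$ be the least integer $j\ge0$ with $p\le2^j+1$. The *level* of $A_{p,q}$ and $A'_{p,q}$ is $\operatorname{lev}(p)+\operatorname{lev}(q)$. There are twelve fields of level zero, and no level exceeds $J=2\lceil\log_2k\rceil$.

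For $1\le i<j$, direct computation gives
$$A_{i+j,q}=\frac{j+i}{j-i}A_{j-i,q}+\frac2{j-i}[A_{i,0},A_{j,q}],\qquad A_{p,i+j}=A_{p,j-i}+\frac2j[A'_{i,0},A_{p,j}].$$
Exchanging coordinates gives the identities for $A'$. Every integer at least $3$ can be written as $i+j$ with $i\ge1$ and $j-i\in\{1,2\}$, and then $\operatorname{lev}(j)<\operatorname{lev}(i+j)$. Hence every basis field of positive level has the form
$$Z=\alpha X_0+\beta[X_1,X_2],\qquad1\le\alpha\le k,\quad0<\beta\le2, \tag{14}$$
where $X_0,X_1,X_2$ are basis fields of lower level.

A *letter* is a flow $e^{\tau X}$ of a basis field, and $\tau$ is its *time*. A *word* is a composition of letters. A *prefix* is the map obtained by stopping a word at any moment, possibly within a letter. Set
$$m=4J+4,\qquad L=5^{m-1}\le Ck^{19},\qquad h=\varepsilon^3k^{-50}.$$

**Lemma 4.** Let $Z$ be as in (14), and let $0\le\zeta\le h$. There is a word $w$ with $L$ letters in $X_0,X_1,X_2$, each of time at most $4\zeta$ in absolute value, such that
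$$\|w^{\pm1}-e^{\pm\zeta^2Z}\|\le h^{m/2}\quad\text{on }S_{1/(2k)}.$$

*Proof.* We use a recursion of the type in [9], [10]. Start with
$$w_2(\zeta)=e^{\alpha\zeta^2X_0}\circ e^{-\zeta X_2}\circ e^{-\beta\zeta X_1}\circ e^{\zeta X_2}\circ e^{\beta\zeta X_1}.$$
Its Taylor series in $\zeta$ agrees with that of $e^{\zeta^2Z}$ through order two. For $i\ge3$, set
$$w_i(\zeta)=w_{i-1}(\mu_i\zeta)^4\circ w_{i-1}(\nu_i\zeta)^{-1},\qquad \mu_i=(4-4^{2/i})^{-1/2},\quad\nu_i=4^{1/i}\mu_i.$$
The main terms are flows of $Z$, and $4\mu_i^2-\nu_i^2=1$. The errors of order $i$ add under composition and change sign under inversion. They cancel because $4\mu_i^i=\nu_i^i$. Thus $w_m(\zeta)^{\pm1}$ agrees with $e^{\pm\zeta^2Z}$ through order $m$.

The word $w_m$ has $L$ letters. We have $\mu_i<\nu_i$, $\nu_3<2$, and $\nu_i\le1$ for $i\ge4$. Each time is therefore at most $4|\zeta|$ in modulus when $|\zeta|\le1/k$.

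Now allow complex $|\zeta|\le\zeta_0=1/(50kL)$. Starting in $S_{1/(2k)}$, the total displacement is at most $12L\zeta_0<1/(2k)$, so all trajectories remain in $S_{1/k}$. The difference $w_m(\zeta)^{\pm1}-e^{\pm\zeta^2Z}$ is holomorphic in $\zeta$ and bounded by one. The Schwarz lemma bounds it by $(|\zeta|/\zeta_0)^{m+1}$. For small $\varepsilon$ we have $h\le\zeta_0^2$, and the claim follows. ∎

The next lemma shows that each level costs only a factor $h^{-2}$, while the flow stays near the identity throughout.

**Lemma 5.** Let $Z$ be a basis field of level at most $j\le J$, and let $\tau\in[-h,h]$. Put
$$r_j=\frac1{2k}-5jLh,\qquad e_j=h^{2(J-j)+2}.$$
There is a word $F$ of at most $h^{-2j}$ letters of level zero, with times in $[-h,h]$, such that on $S_{r_j}$:

1. $\|F-e^{\tau Z}\|\le e_j$;
2. every prefix moves points by at most $5(j+1)Lh$.

*Proof.* For small $\varepsilon$, we have $r_J\ge1/(3k)$ and $e^{4khL}\le2$. The case $j=0$ is immediate. For the induction step, we may assume that $Z$ has level exactly $j$.

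Let $N=\lceil16/h\rceil$ and $\zeta=(|\tau|/N)^{1/2}\le h/4$. Let $w$ be the word from Lemma 4, inverted if $\tau<0$. Replace each of its letters by the word given by the induction hypothesis. Call the result $\tilde w$, and put $F=\tilde w^N$. Since $6NL\le h^{-2}$, the bound on the number of letters holds.

Each replaced letter moves a point of $S_{r_{j-1}}$ by at most $3h+e_{j-1}\le4h$. Starting in $S_{r_j+4h}$, the successive images therefore remain in $S_{r_{j-1}}$. The exact letters are $e^{4kh}$-Lipschitz there. Summing their errors gives
$$\|\tilde w-e^{\tau Z/N}\|\le2Le_{j-1}+h^{m/2}\le3Le_{j-1}\quad\text{on }S_{r_j+4h}.$$
For $z\in S_{r_j}$, induction on $i\le N$ now gives
$$\|\tilde w^i(z)-e^{i\tau Z/N}(z)\|\le3iLe_{j-1}e^{4khi/N}\le6NLe_{j-1}\le e_j.$$
At each stage, this keeps $\tilde w^i(z)$ within $4h$ of $z$, which justifies the next stage. The case $i=N$ is the first claim.

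A prefix consists of complete copies of $\tilde w$, then fewer than $L$ replaced letters, then a prefix of one replaced letter. Its displacement is at most $4h+4Lh+5jLh\le5(j+1)Lh$. ∎

### B. Step II: a periodic reference density

Expand $b=\sigma\nabla U=\sum_Zb_ZZ$ in basis fields. There are at most $4k^2$ terms, and $|b_Z|\le4\sigma Mk$. Put $T=h/(4\sigma Mk)$. Apply Lemma 5 with $j=J$ to each $e^{Tb_ZZ}$ and concatenate the words. The result has $\mathcal N\le4k^2h^{-2J}$ letters.

Divide $[0,T]$ into $\mathcal N$ equal slots. Execute each letter $e^{\tau X}$ in its slot using the velocity $2\tau(\mathcal N/T)\sin^2(\pi\mathcal Nt/T)X$. Periodic repetition defines a field
$$v_d(x,t)=\sum_{X\text{ of level }0}\gamma_X(t)X(x),\qquad|\gamma_X|+|\dot\gamma_X|\le\Lambda:=h^{-4J-2}. \tag{15}$$

For $0\le t\le T$, its flow satisfies, on $S_{1/(4k)}$,
$$\Phi_t=\mathrm{id}+O(k^{20}h),\qquad\Phi_T=\mathrm{id}+Tb+O(k^5h^2). \tag{16}$$
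The first estimate follows from the prefix bound. For the second, each of the $O(k^2)$ words equals $\mathrm{id}+Tb_ZZ+O(kh^2)$ and is evaluated at a point displaced by $O(k^2h)$.

By Bernstein's inequality and Cauchy's estimates, derivatives of $U$ and $\bar\rho$ of any fixed order $i$ are $O(k^i)$ on $S_{1/(2k)}$. Since $b\bar\rho=\sigma\nabla\bar\rho$, Taylor expansion using (16) gives
$$\kappa:=\frac{(\bar\rho\circ\Phi_T)\det D\Phi_T-\bar\rho}{T}=\sigma\Delta\bar\rho+O(k^7h)\quad\text{on }S_{1/(5k)}. \tag{17}$$
Define the reference density
$$\rho_d(\cdot,t)=(\Phi_t)_\#(\bar\rho+t\kappa),\qquad0\le t\le T.$$
It equals $\bar\rho$ at both endpoints, so we extend it periodically. Each $\Phi_t$ preserves $\Omega$ and commutes with reflections in the walls. Hence $\int_\Omega\kappa=0$, $\int_\Omega\rho_d=1$, and $\nabla\rho_d\cdot\boldsymbol n=0$. Moreover,
$$\partial_t\rho_d+\nabla\cdot(v_d\rho_d)=(\Phi_t)_\#\kappa,\qquad 0<t<T.$$

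By (16) and Cauchy's estimates, $\|\Phi_t^{\pm1}-\mathrm{id}\|_{C^3(\mathbb R^2)}\le Ck^{23}h$. Consequently,
$$\|(\Phi_t)_\#f-f\|_{C^i}\le Ck^{23}h\,\|f\|_{C^{i+1}},\qquad i\le2.$$
By (17), we also have $\|\bar\rho+t\kappa\|_{C^3}+\|\kappa\|_{C^1}\le Ck^3$ and $\|t\kappa\|_{C^2}\le Ck^3h$. Thus the residual
$$\mathcal R=\partial_t\rho_d+\nabla\cdot(v_d\rho_d)-\sigma\Delta\rho_d$$
and the reference density satisfy
$$\|\rho_d-\bar\rho\|_{C^2}+\|\mathcal R\|_\infty\le Ck^{26}h\le C\varepsilon^3. \tag{18}$$

### C. Step III: robot controls and stability

**Lemma 6.** For all sufficiently large integers $P$, there are $P^2$ sites $\bar R_i\in\Omega$ such that every field of level zero is uniformly within $P^{-P/3}$ on $\Omega$ of a field
$$\sum_i\bar K(x-\bar R_i)\,a_i,\qquad a_i\in\mathbb R^2,\quad\|a_i\|\le P^{4P}.$$

*Proof.* Each $f\in\{1,\cos x,\cos2x,\sin x,\sin2x\}$ is an eigenfunction of Gaussian convolution. Thus, for a constant $c_f$,
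$$f(x)=c_fe^{-x^2/\eta}\int_{\mathbb R}e^{2xy/\eta}e^{-y^2/\eta}f(y)\,dy.$$
Replace $y\mapsto e^{2xy/\eta}$ by its Lagrange interpolant at $P$ equally spaced nodes $y_i$ spanning $[1,2]$. For $x\in[0,\pi]$, the remainder is at most $C^Pe^{C|y|}(|y|+2)^P/P!$. Each Lagrange basis polynomial is bounded by $(P(|y|+2))^P$. Also,
$$\int_{\mathbb R}(|y|+2)^Pe^{C|y|-y^2/\eta}\,dy\le C^PP^{P/2}.$$
We obtain a combination of the functions $e^{-(x-y_i)^2/\eta}$ with error at most $C^PP^{-P/2}$ and coefficients at most $C^PP^{3P/2}$. Multiplying two such approximations proves the lemma. ∎

*Proof of Theorem 2.* Put $\nu=\varepsilon^2/(12\Lambda)$, and take the least $P$ with $P^{-P/3}\le\nu$. For small $\varepsilon$, Lemma 6 applies, and minimality gives $P^P\le\nu^{-4}$. By (15), there are periodic coefficients $a_i(t)$ such that, on $\Omega$,
$$\Big\|\sum_i\bar K(x-\bar R_i)a_i(t)-v_d(x,t)\Big\|\le\varepsilon^2,\qquad\|a_i\|+\|\dot a_i\|\le\nu^{-17}.$$

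Let $n_0=\lceil\nu^{-17}\max(1,1/\bar\omega)\rceil$. At site $\bar R_i$, place four groups of $n_0$ robots with sign directions
$$\pm\arccos\frac{a_{i,1}(t)}{2n_0},\qquad\frac\pi2\pm\arccos\frac{a_{i,2}(t)}{2n_0}.$$
Their unit vectors sum to $a_i(t)$, and their angular speeds are at most $\bar\omega$. Hence $\|v_r-v_d\|\le\varepsilon^2$ on $\Omega$. The number of robots is
$$4n_0P^2\le\nu^{-18}\le h^{-18(4J+3)}\le(k/\varepsilon)^{C_*\log k}.$$

It remains to prove stability. By (18), $c\le\rho_d\le C$. Put $f=\rho/\rho_d$ and consider the Lyapunov function
$$E(t)=\int_\Omega\rho_d(f-1)^2=\int_\Omega\frac{\rho^2}{\rho_d}-1.$$
Using the zero-flux conditions for $\rho$ and $\rho_d$, followed by Young's inequality, we obtain
$$\begin{aligned}\dot E&=-2\sigma\int_\Omega\rho_d\|\nabla f\|^2+2\int_\Omega\rho_df\,(v_r-v_d)\cdot\nabla f-\int_\Omega\mathcal Rf^2\\&\le-\sigma\int_\Omega\rho_d\|\nabla f\|^2+C\varepsilon^3(1+E).\end{aligned}$$
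Since $E$ is the variance of $f$ under $\rho_d$, Poincaré's inequality gives $\dot E\le-2\lambda E+C\varepsilon^3$ for small $\varepsilon$. Together with (18) and $\rho_d(\cdot,0)=\bar\rho$, this yields
$$\|\rho(\cdot,t)-\bar\rho\|_{L^2}\le Ce^{-\lambda t}\|\rho(\cdot,0)-\bar\rho\|_{L^2}+C\varepsilon^{3/2}.$$
The last term is at most $\varepsilon$. ∎

The stability estimate also holds when $\|v_r-v_d\|\le2\varepsilon^2$. Robots that share a site can therefore be moved to distinct nearby points.

## VI. THE NUMBER OF ROBOTS

### A. Matching bounds

Let $\Omega=(0,\pi)^2$. Denote by $\mathcal T^s$ the probability densities that are positive on $\overline\Omega$ and whose extension by reflection in the walls is $C^s$. We give this set the $C^s$ topology.

**Theorem 3.** There is an absolute constant $C_1$ such that the following hold for every integer $s\ge1$.

(i) For every $\rho_*\in\mathcal T^s$ and all sufficiently small $\varepsilon$,
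$$\log n(\rho_*,\varepsilon)\le\frac{C_1}{s}\log^2\frac1\varepsilon.$$
This is achieved by the controller of Theorem 2.

(ii) There is a fixed $\rho_*\in\mathcal T^s$ such that, for all sufficiently small $\varepsilon$,
$$\log n(\rho_*,\varepsilon)\ge\frac1{20000\,s}\log^2\frac1\varepsilon. \tag{19}$$

(iii) Fix $B>0$ and the target in (ii). Suppose that (4) is achieved by a field that converges uniformly on $\Omega$ as $t\to\infty$, or that satisfies $\|v_r\|\le\varepsilon^{-B}$ on $\Omega$. For all sufficiently small $\varepsilon$,
$$n\ge\exp\big(\varepsilon^{-1/(400s)}\big).$$

(iv) For every target in a dense $G_\delta$ subset of $\mathcal T^s$, inequality (19) holds along a sequence $\varepsilon\to0$. For every target in a dense $G_\delta$ subset of $\mathcal T^\infty$, the number $n(\rho_*,\varepsilon)$ is not bounded by any polynomial in $1/\varepsilon$.

*Proof.* (i) Take $k=\lceil\varepsilon^{-2/s}\rceil$. Apply Jackson's theorem to $\log\rho_*$ and add a normalizing constant. This gives a cosine polynomial $U$, bounded independently of $\varepsilon$, such that $e^U$ is a probability density and $\|e^U-\rho_*\|_{L^2}\le C\varepsilon^2\le\varepsilon/2$. Theorem 2 with tolerance $\varepsilon/2$ gives
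$$\log n\le C_*\log k\,\log(2k/\varepsilon)\le12C_*s^{-1}\log^2(1/\varepsilon).$$

(ii) Let $k_j=2^j$. For $j\ge j_0$, choose disjoint discs of radius $2k_j^{-1/8}$ inside a compact subset of $\Omega$. This is possible for large $j_0$ because the radii are summable. Let $\chi_j$ be rescaled copies of one smooth cutoff with values in $[0,1]$, supported in these discs and equal to one on the concentric discs of half the radius. Define
$$\rho_*=g\Big(1+\sum_{j\ge j_0}k_j^{-2s}\chi_j\,(\cos k_jx_1+\cos k_jx_2)\Big),$$
where the constant $g$ normalizes the mass. The $j$-th term has $C^s$ norm $O(k_j^{-s})$, so $\rho_*\in\mathcal T^s$.

Given a small $\varepsilon$, let $k$ be the largest $k_j\le\varepsilon^{-1/(40s)}$, and put $a=k^{-2s}$. Then $k\ge\varepsilon^{-1/(50s)}$, and (5) and (6) hold. If (4) holds, Theorem 1 applies on every sufficiently late unit interval. Now (7) gives (19).

(iii) Either assumption excludes (8) on sufficiently late intervals when $\varepsilon$ is small. Theorem 1 therefore gives $\log n>k^{1/8}\ge\varepsilon^{-1/(400s)}$.

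(iv) Put $\varepsilon_k=k^{-40s}$ for finite $s$, and $\varepsilon_k=\exp(-k^{1/9})$ for $s=\infty$. For a positive cosine polynomial $g$ of mass one, let
$$\rho_{g,k}=g\,\big(1+\varepsilon_k^{1/20}(\cos kx_1+\cos kx_2)\big).$$
For integers $k\ge k_0(g)$, this is a probability density to which Theorem 1 applies with $\varepsilon=\varepsilon_k$. Also, $\rho_{g,k}\to g$ in $C^s$.

Let $O_j$ be the set of targets satisfying $\|\rho_*-\rho_{g,k}\|_{L^2}<\varepsilon_k$ for some $g$ and some $k\ge\max(j,k_0(g))$. This set is open and dense, so $\bigcap_jO_j$ is a dense $G_\delta$ by Baire's theorem.

For such a target, achieving (4) with tolerance $\varepsilon_k$ eventually keeps the density within $2\varepsilon_k$ of $\rho_{g,k}$. Thus $n(\rho_*,\varepsilon_k)\ge\varepsilon_k^{-(\log k)/400}$ for infinitely many $k$. This proves both claims. ∎

### B. Discussion

For the target in (ii), no finite team achieves convergence, so Theorem 4 of [1] does not hold as stated. Its derivation infers that the velocity error vanishes whenever $3n$ integrals of that error vanish, which is not valid for a function. The input-to-state estimate of [1] is unaffected.

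The backstepping design in [1] seeks to make $v_r$ approach the steady field $\sigma\nabla\log\rho_*$. Parts (i) and (iii) show the cost of requiring a steady limit. For the same target and tolerance, a convergent field needs at least $\exp(\varepsilon^{-1/(400s)})$ robots, whereas a periodic field needs only quasi-polynomially many. The periodic design produces very large pedestrian velocities. By (iii), every design with a quasi-polynomial team must do so for this target.

The results are asymptotic, and the constants in the exponents are not optimized. The lower bound uses the analyticity of the kernel and closeness to the target at every instant of an interval. It makes no claim about reaching a density once, matching it on average, or merely confining the crowd to a region. It also does not say that every target is expensive.

## VII. CONCLUSION

In this work, we determined the worst-case number of robots needed to hold a non-interacting, diffusing crowd near a target in $\mathcal T^s$, up to an absolute constant in the exponent. The two logarithms in the answer have the same origin in both bounds: there are about $s^{-1}\log(1/\varepsilon)$ spatial scales to cross, and each costs a fixed power of $1/\varepsilon$. The optimal constant, the effect of human interactions, and the upper bound on other workspaces remain open.
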